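# Nearly Matching Regret Bounds for Warm-Started Contextual Bandits under Latent Monotone Rescaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pre-trained model often scores actions in units other than those of the deployment rewards, and the conversion may be unknown, non-linear and unstable. We study contextual bandits whose parameter lies in a known ellipsoid around a pre-trained estimate. Linear scores become bounded rewards through a hidden link, which an adversary picks anew each round. We treat every ellipsoid, and every normalised family of non-decreasing Lipschitz links closed under shrinking and shifting. The minimax regret is bounded above and below by one explicit formula. The two bounds agree up to logarithmic factors, a constant dilation of the ellipsoid and a polylogarithmic repetition of its axes. The lower bound uses adaptive action sets and a worst-case pre-trained estimate, but its link is fixed and known. Within this slack, a hidden and changing link is therefore no harder than the worst known link of the family. The upper bound depends on neither the number of actions nor the ambient dimension. The algorithm attaining it is not computationally efficient.**

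***Index Terms*—multi-armed bandits, warm-start, single-index models, minimax regret**

## I. Introduction

Contextual bandits are used for tasks ranging from news recommendation [1] to database tuning [2]. Their early rounds are expensive, which has motivated warm starts from supervised data [3], pre-trained weights [4] and suggested actions [5].

Oetomo et al. [6] observed that pre-training and deployment need not share units. A query optimiser reports abstract costs, whereas the deployed system is judged in seconds. They model the mismatch by one unknown multiplier and estimate it. Yet the conversion from cost to time can bend when memory runs out, be rounded by a timer, and move with the load on the machine. This raises a general question: given the accuracy of pre-training and a family of possible conversions, how much regret is unavoidable?

Earlier answers cover particular conversions. Generalised linear bandits [7] assume a known link with a positive minimum slope. Rajaraman et al. [8] bound the burn-in cost of general links when the action set is the unit ball. Kang et al. [9] allow an unknown increasing link, with contexts drawn from a known density, and leave adversarial arms open; see also [10]. Lattimore [11] obtains $\tilde O(d\sqrt T)$ regret for changing convex loss links on a fixed convex body. Arbitrary additive shifts are treated in [12]. EXP4 [13] needs no link, but pays polynomially in the number of arms.

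We give an answer for general families of monotone links. Let $s_1\ge s_2\ge\cdots$ be the semi-axes of the pre-training uncertainty ellipsoid. Let $\mathcal G$ be a normalised family of non-decreasing Lipschitz links, closed under shrinking and shifting. Up to the slack stated in (1) below, the minimax regret against adaptive action sets is

$$
T\cdot\max_k\ \sup\Big\{g(u+h)-g(u):\ g\in\mathcal G,\ u\in\mathbb R,\ 0\le h\le s_k,\ \ g(u)-g\big(u-\tfrac h{\sqrt k}\big)\le\sqrt{\tfrac kT}\Big\}.
$$

The formula has a simple reading. With $k$ uncertain directions, an uninformed arm moves the score by about $h/\sqrt k$, although the best arm moves it by $h$. If the small move changes the reward by less than $\sqrt{k/T}$, then $T$ rounds do not suffice to find the best arm. Our main theorem shows that this is the only obstacle, even when the link is hidden and changes every round.

The main new tool is an exploration design that does not refer to the link (Lemma 2). Its use of differences of sorted points comes from learning with comparison queries [14]. We also borrow exploration over level sets from [11], the information–regret trade-off from [15], and its conversion into an algorithm from [16], [17]. The device of guessing an online learner's mistakes is from [18]. The scale $1/\sqrt d$ appears in [8], including in lower bounds for particular algorithms. Our adaptive action sets impose it on all algorithms.

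## II. Background: Contextual Linear Bandits

A parameter $\theta_\star\in\mathbb R^d$ is fixed and unknown. In round $t=1,\dots,T$:

1) the environment, using the past, reveals a finite non-empty *menu* $\mathcal A_t$ of contexts in the unit ball, and secretly picks a *link* $g_t:\mathbb R\to\mathbb R$;
2) the learner pulls $x_t\in\mathcal A_t$, possibly at random; and
3) the learner sees $r_t\in[-1,1]$, with conditional mean $g_t(\theta_\star^\top x_t)$.

Every offered arm must have its mean in $[-1,1]$. We call $\theta_\star^\top x$ the *score* of $x$. The regret is

$$
Reg(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal A_t}g_t(\theta_\star^\top x)-g_t(\theta_\star^\top x_t)\Big].
$$

The identity link gives the linear bandit of [19]. We write $\|f\|_p^2=\sum_xp(x)f(x)^2$ for a distribution $p$ on arms. Besides textbook inequalities, we use two results.

*a) Minimax theorem [20]:* Let $X$ be compact and convex and $Y$ convex. If $F(x,y)$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

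*b) Transportation inequality [21]:* Let $P_0$ be uniform on $\{\pm1\}^n$ and let $\varphi$ be 1-Lipschitz in Hamming distance. Every distribution $P$ satisfies $|\mathbb E_P\varphi-\mathbb E_{P_0}\varphi|\le\sqrt{n\,\mathrm{KL}(P\|P_0)/2}$.

## III. Warm Starting under Latent Monotone Rescaling

### A. Warm-Start Model

Pre-training supplies an estimate $\hat\mu$ and an ellipsoid $\mathcal E$ with $\theta_\star\in\hat\mu+\mathcal E$. We call such parameters *admissible*. After a rotation,

$$
\mathcal E=\{(s_1w_1,\dots,s_dw_d):\|w\|\le1\},\qquad s_1\ge\dots\ge s_d\ge s_{d+1}:=0 .
$$

All links come from a non-empty family $\mathcal G$. Put $\omega(h)=\sup_{g\in\mathcal G,\,u}[g(u+h)-g(u)]$. We assume:

- **(G1)** Every $g\in\mathcal G$ is non-decreasing and $L$-Lipschitz.
- **(G2)** If $g\in\mathcal G$, $\kappa\in[0,1]$ and $c\in\mathbb R$, then $\kappa g+c\in\mathcal G$.
- **(G3)** The family is normalised so that $\omega(s_1)\le1$.

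Condition (G2) says that the scale is latent. The setting of [6] with a positive multiplier corresponds to $g_t(u)=\kappa u$. Note that $\omega$ is non-decreasing, subadditive and $L$-Lipschitz.

Define the *hidden gain*

$$
\Psi(H,m,\eta)=\sup\big\{g(u+h)-g(u):\ g\in\mathcal G,\ u\in\mathbb R,\ 0\le h\le H,\ g(u)-g(u-h/m)\le\eta\big\}.
$$

It is non-decreasing in each argument.

Let $R_{\rm lat}(\mathcal E)$ be the minimax regret of the above game, for the worst $\hat\mu$. Let $R_{\rm kn}(\mathcal E)$ be the minimax regret when a single link $g$ is used throughout and is revealed to the learner, for the worst $\hat\mu$ and $g\in\mathcal G$. Set

$$
\ell=\lceil\log_2(16T(1+Ls_1))\rceil,\qquad m^+(k)=2^{20}\sqrt{k\ell^3},\qquad m^-(k)=\sqrt{\frac{k-1}{72\ln(16T)}} .
$$

Theorems 5 and 6 will show, for an absolute constant $C$, that

$$
\frac T{40}\max_{k\le d:\,m^-(k)\ge1}\Psi\Big(\frac{s_k}5,m^-(k),\sqrt{\tfrac kT}\Big)\le R_{\rm kn}\le R_{\rm lat}\le C\ell^5\,T\max_{k\le d}\Psi\Big(80s_k,m^+(k),\sqrt{\tfrac kT}\Big). \tag{1}
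$$

An empty maximum is zero. We have not optimised constants or powers of $\ell$.

### B. Recalibration by Sorting

In this subsection and the next, fix $\epsilon\in(0,1)$ with $\omega(2s_1)>2\epsilon$ and

$$
\Psi\big(80s_k,m^+(k),\sqrt{k/T}\big)\le\epsilon\quad\text{for all }k\le d. \tag{2}
$$

We first turn (2) into an inequality that survives averaging over links.

**Lemma 1.** *Let $k\le d$, $m=m^+(k)$ and $\Lambda=8\epsilon\sqrt{T/k}$. Every finite mixture $g$ of links satisfies*

$$
g(u+h)-g(u)\le\epsilon+\tfrac\Lambda8\,[g(u)-g(u-h/m)]\qquad(u\in\mathbb R,\ 0\le h\le80s_k). \tag{3}
$$

*If $\omega(h)\ge2\epsilon$ for some $h\le40s_k$, then $\Lambda\ge m$.*

*Proof.* Take $g\in\mathcal G$, and write $o=g(u)-g(u-h/m)$ and $\eta=\sqrt{k/T}$. Apply (2) to $g$ if $o\le\eta$, and to $(\eta/o)g$ otherwise. This gives (3), which is preserved by mixtures.

For the second claim, $[u-h,u]$ contains at least $m/4$ non-overlapping intervals of length $2h/m$. On one of them, with right endpoint $v$, the link rises by at most $4\omega(h)/m$. Since $[v,v+2h]\supseteq[u,u+h]$, inequality (3) yields $\omega(h)\le\epsilon+\Lambda\omega(h)/(2m)$. Now use $\epsilon\le\omega(h)/2$. □

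**Stages.** Large score gaps involve few directions of the ellipsoid, and small gaps involve many. We list the relevant combinations.

Choose $h_*<2s_1$ with $\omega(h_*)=2\epsilon$. Let $h_1\in[4s_1,8s_1)$ be $h_*$ times a power of two, and put $K(h)=\#\{k:s_k>h/10\}$. Start from $(h,k)=(h_1,K(h_1))$. While $h>h_*$, move to $(h,\min\{2k,K(h/2)\})$ if $k<K(h/2)$, and to $(h/2,k)$ otherwise.

The visited pairs $(h_j,k_j)$, $j=1,\dots,J$, are the *stages*. We have $h_J=h_*$ and $1\le K(h_j)\le k_j\le K(h_j/2)$. Hence

$$
h_{j-1}\le2h_j,\qquad k_j\le2k_{j-1},\qquad10s_{k_j+1}\le h_j\le20s_{k_j}. \tag{4}
$$

Define

$$
m_j=m^+(k_j),\qquad\sigma_j=h_j/m_j,\qquad\Lambda_j=8\epsilon\sqrt{T/k_j},\qquad\gamma_j=\Lambda_j^2/\epsilon=64\epsilon T/k_j .
$$

Lemma 1 gives $\Lambda_j\ge m_j$, so $k_j\le\epsilon\sqrt T$. Together with $h_*\ge2\epsilon/L$, this implies

$$
k_j\le\sqrt T,\qquad\epsilon\ge T^{-1/2},\qquad h_j\ge2/(L\sqrt T),\qquad J\le3\ell . \tag{5}
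$$

For the last bound, there are at most $\ell-2$ halvings of $h$, at most as many partial doublings of $k$, and at most $\ell/2$ full doublings.

**A design that does not use the link.** Fix a menu and delete every arm whose pre-trained score $\hat\mu^\top x$ is more than $2s_1$ below the largest. No admissible parameter has its highest score at a deleted arm. Call the remaining set $\mathcal A$, and let $U(\theta)=\max_{x\in\mathcal A}\theta^\top x$. Admissible scores on $\mathcal A$ differ by at most $4s_1\le h_1$.

Given predicted rewards $b:\mathcal A\to\mathbb R$, define the *disorder*

$$
\operatorname{dis}_p(\theta,v)=\inf_{\psi\text{ non-decreasing}}\big\|\max\{\theta^\top x,v\}-\psi(b(x))\big\|_p .
$$

It measures how far the scores above $v$ are from being ordered like $b$. It is non-increasing in $v$, because $\max\{\cdot,v\}$ is monotone and 1-Lipschitz.

**Lemma 2.** *Let $\mathcal X\subseteq\mathcal A$ be non-empty. Let $\Theta$ be a finite set of admissible parameters, each attaining $U(\theta)$ in $\mathcal X$. There is a distribution $p$ on $\mathcal X$ such that every $\theta\in\Theta$ satisfies at least one of:*

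*(i) $p\big(\theta^\top x\ge U(\theta)-h_J\big)\ge1/32$;*

*(ii) $\operatorname{dis}_p(\theta,U(\theta)-2h_j)\ge23\sigma_j$ for some $j$.*

*Proof.* Put $\tau_j=2^{-18}/(k_j\ell^2)$ and

$$
\Xi(\theta,p)=4\,p\big(\theta^\top x\ge U(\theta)-h_J\big)+\sum_j\frac{64}{\tau_jh_j^2}\operatorname{dis}_p(\theta,U(\theta)-2h_j)^2 .
$$

Since $\tau_j/(512J)\ge(23/m_j)^2$, the inequality $\Xi\ge1/4$ implies (i) or (ii). A squared disorder is an infimum of linear functions of $p$, so $\Xi$ is concave and upper semicontinuous in $p$. By the minimax theorem, it suffices to find, for each distribution $\nu$ on $\Theta$, some $p$ with $\mathbb E_\nu\Xi\ge1/4$.

Choose a step function $a\mapsto(\theta_a,x_a)$ on $[0,1]$ such that $\theta_a\sim\nu$ for uniform $a$, the arm $x_a\in\mathcal X$ attains $U(\theta_a)$, and $b(x_a)$ is non-decreasing. Let $p$ be the law of $x_a$. Suppose for a contradiction that $\mathbb E_\nu\Xi<1/4$. Then the set $B=\{a\le1/2:\Xi(\theta_a,p)<1\}$ has measure above $1/4$.

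*1) Choosing a stage:* Let $G_a(a')=\theta_a^\top(x_a-x_{a'})\ge0$, and let $\pi_a(h)$ be the measure of $\{a'>a:G_a(a')>h\}$. For $a\in B$ we have $\pi_a(h_1)=0$ and $\pi_a(h_J)>1/4$. Let $j\ge2$ be the first stage with $\pi_a(h_j)>\tau_j$. By (4),

$$
\pi_a(h_j)>\tau_j,\qquad\pi_a(2h_j)\le\pi_a(h_{j-1})\le\tau_{j-1}\le2\tau_j. \tag{6}
$$

One value of $j$ serves a set $B_1\subseteq B$ of measure at least $1/(4J)$. Fix it and drop the subscript $j$.

For $a\in B_1$, put $\bar G_a=\min\{G_a/h,2\}$. As $\Xi(\theta_a,p)<1$, there is a non-increasing $\phi_a:[0,1]\to[0,2]$ with

$$
\int_0^1(\bar G_a-\phi_a)^2\le\tau/64. \tag{7}
$$

*2) Pairing neighbours:* By (7), $|\bar G_a-\phi_a|\le1/4$ outside a set of measure at most $\tau/4$. By (6), some $a'>a+\tau/2$ outside this set has $\bar G_a(a')>1$. So $\phi_a\ge3/4$ on $[a,a+\tau/2]$, and $\bar G_a\ge1/2$ on at least half of that interval.

By Fubini's theorem there are $\xi\in[0,\tau/2]$ and $B_2\subseteq B_1$, of measure at least $1/(8J)$, for which the vectors $z_a=(x_a-x_{a+\xi})/h$ satisfy

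$$
\theta_a^\top z_a\ge1/2\qquad(a\in B_2). \tag{8}
$$

Now fix $a\in B_2$ and let $a'$ range over $(a,1/2]$. By (6), outside a set of measure at most $4\tau$ we have $\theta_a^\top z_{a'}=\bar G_a(a'+\xi)-\bar G_a(a')$. Monotonicity gives

$$
\int_0^{1/2}[\phi_a(a')-\phi_a(a'+\xi)]^2da'\le2\int_0^{1/2}[\phi_a(a')-\phi_a(a'+\xi)]\,da'\le4\xi\le2\tau .
$$

Combining this with (7),

$$
\int_a^{1/2}\min\{(\theta_a^\top z_{a'})^2,1\}\,da'\le4\tau+3\Big(\frac{2\tau}{64}+2\tau\Big)\le11\tau. \tag{9}
$$

*3) Extracting a triangular system:* Let $n=200k\ell$ and draw $2n$ independent uniform points from $B_2$. For each drawn $a$, sum the integrand of (9) over the drawn $a'>a$. This sum has mean at most $2n\cdot8J\cdot11\tau<1/2$, so it is below 1 with probability above $1/2$.

Some outcome therefore contains $n$ distinct points whose sums are below 1. No term in those sums is truncated. Numbering these points in decreasing order and using (8), we get

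$$
\theta_i^\top z_i\ge\tfrac12,\qquad\sum_{i'<i}(\theta_i^\top z_{i'})^2\le1\qquad(i=1,\dots,n).
$$

*4) The system is too long:* We apply the determinant argument used in [19]. Write $\theta_i=\hat\mu+\operatorname{diag}(s)w_i$ with $\|w_i\|\le1$. Put

$$
\zeta_i=(\hat\mu^\top z_i,\ \operatorname{diag}(s)z_i)\in\mathbb R^{d+1},\qquad W_i=I+\sum_{i'\le i}\zeta_{i'}\zeta_{i'}^\top .
$$

The vector $(1,w_i)$ has squared $W_{i-1}$-norm at most 3, and its inner product with $\zeta_i$ is at least $1/2$. By Cauchy–Schwarz, $\zeta_i^\top W_{i-1}^{-1}\zeta_i\ge1/12$. Hence $\ln\det W_n\ge n\ln(13/12)>2n/25$.

The first $k+1$ diagonal entries of $W_n$ are at most $1+4ns_1^2/h^2$, which is at most $8^\ell$ by (5). The remaining diagonal entries of $W_n-I$ sum to at most $4ns_{k+1}^2/h^2\le n/25$, by (4). Hadamard's inequality now gives

$$
2n/25<(k+1)\ell\ln8+n/25 .
$$

This is false, since $n/25=8k\ell$. □

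**From disorder to information.** A *model* is a tuple $(\theta,g,\vartheta_1,\dots,\vartheta_J)$. Here $\theta$ is admissible, $g\in\mathcal G$, $|g(\theta^\top x)|\le1$ on $\mathcal A$, and $\|\vartheta_j-\theta\|\le h_j/5$. We call $\vartheta_j$ the stage-$j$ *proxy*. It *misses* at $x$ if $|(\vartheta_j-\theta)^\top x|>\sigma_j$.

Fix a finitely supported distribution $\nu$ on models, and set

$$
b(x)=\mathbb E\,g(\theta^\top x),\qquad f_j(x)=\mathbb E[g(\theta^\top x)\mid\vartheta_j],\qquad e_j(x)=\mathbb P(\vartheta_j\text{ misses at }x\mid\vartheta_j).
$$

Put $\operatorname{err}_j=|f_j-b|+2e_j$. Say that $p$ *exposes* $\vartheta_j$ if either

- $\operatorname{dis}_p(\vartheta_j,U(\vartheta_j)-3h_j)\ge21\sigma_j$, or
- $j=J$ and $p\big(\vartheta_J^\top x\ge U(\vartheta_J)-2h_J\big)\ge1/32$.

**Lemma 3.** *If $p$ is supported on $\mathcal X$ and exposes $\vartheta_j$, then*

$$
\mathbb E[g(U(\theta))\mid\vartheta_j]-\max_{\mathcal X}b\le8\epsilon+\Lambda_j\|\operatorname{err}_j\|_p .
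$$

*Proof.* Condition on $\vartheta_j$ and drop $j$. Let $\bar g=\mathbb E[g\mid\vartheta]$, $U=U(\vartheta)$, $M=\bar g(U+h)$ and $\Delta=M-\max_{\mathcal X}b$. The left side is at most $\Delta$, so we may assume $\Delta>8\epsilon$.

Consider first the second kind of exposure. On arms of mass at least $1/32$ we have $f(x)\ge\bar g(U-3h)\ge M-4\omega(h_*)=M-8\epsilon$. So $\Delta-8\epsilon\le\sqrt{32}\,\|\operatorname{err}\|_p$, which suffices.

For the first kind, replace $\theta^\top x$ by $\vartheta^\top x$ whenever the proxy misses. This changes $f(x)$ by at most $\omega(h/5)e(x)\le2e(x)$. The result lies between $\bar g(\vartheta^\top x-\sigma)$ and $\bar g(\vartheta^\top x+\sigma)$. By continuity there is $u(x)$ with

$$
|u(x)-\vartheta^\top x|\le\sigma,\qquad|\bar g(u(x))-b(x)|\le\operatorname{err}(x).
$$

Let $I=[U-3h,U+h]$. Define $v(x)=\max\{u(x),U-3h\}\in I$, and $\psi(\beta)=\min\{v\in I:\bar g(v)\ge\beta\}$ for $\beta\le M$. Then $\bar g(v(x))$ and $\bar g(\psi(b(x)))$ are $\bar g(u(x))$ and $b(x)$, each clipped below at $\bar g(U-3h)$. They differ by at most $\operatorname{err}(x)$. We claim that, for $x\in\mathcal X$,

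$$
|v(x)-\psi(b(x))|\le4\sigma\big(1+4\Lambda\operatorname{err}(x)/\Delta\big). \tag{10}
$$

If $\operatorname{err}(x)\ge\Delta/2$, the right side exceeds the length $4h$ of $I$, because $\Lambda\ge m$.

Otherwise suppose the two points differ. The larger exceeds $U-3h$, so its $\bar g$-value is $\bar g(u(x))$ or $b(x)$, and is at most $M-\Delta/2$. Every $v$ between the two points thus has $\bar g(v+4h)-\bar g(v)\ge\Delta/2$. By (3) and (4), it also has $\bar g(v)-\bar g(v-4\sigma)\ge\Delta/(4\Lambda)$. Counting intervals of length $4\sigma$ between the two points proves (10).

Since $\psi$ is non-decreasing, exposure and (10) give

$$
21\sigma\le\sigma+4\sigma+16\sigma\Lambda\|\operatorname{err}\|_p/\Delta .
$$

Hence $\Delta\le\Lambda\|\operatorname{err}\|_p$. □

We can now trade regret against information about the proxies. Define

$$
V_j(p)=\sum_xp(x)\,\mathbb E\big[(f_j(x)-b(x))^2+e_j(x)\big].
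$$

**Lemma 4.** *For every finitely supported $\nu$ there is a distribution $p$ on $\mathcal A$ with*

$$
\mathbb E\,g(U(\theta))-\sum_xp(x)b(x)\le630\,\ell^4\epsilon+\frac12\sum_j\gamma_jV_j(p).
$$

*Proof.* Let $x^\circ$ maximise $b$. Split $\mathcal A$ into shells $\mathcal X_i$ according to whether $b(x^\circ)-b(x)$ lies in $[0,\epsilon]$, $(\epsilon,2\epsilon]$, $(2\epsilon,4\epsilon]$, and so on. By (5), at most $\ell$ shells are non-empty.

For each non-empty shell, let $p_i$ be given by Lemma 2 for the parameters in the support of $\nu$ with a maximiser in $\mathcal X_i$. Let $p_i'$ be the equal mixture of $p_i$ and the point mass at $x^\circ$. Put

$$
D_i=b(x^\circ)-\max_{\mathcal X_i}b,\qquad\Gamma=g(U(\theta))-g(\theta^\top x^\circ).
$$

Both lie in $[0,2]$. The $p_i'$-mean of $b(x^\circ)-b$ is at most $D_i+\epsilon$.

*1) Covering the models:* Let $B'_{ij}$ be the event that $p_i$ exposes $\vartheta_j$. Let $B''_{ij}$ be the event that $\vartheta_j$ misses on a set of $p_i$-mass above $m_j^{-2}$. Write $B_{ij}=B'_{ij}\cup B''_{ij}$ and $\beta_{ij}=\nu(B_{ij})$.

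These events cover the support of $\nu$. To see this, take a model with a maximiser in $\mathcal X_i$. In case (i) of Lemma 2, $B'_{iJ}$ holds. In case (ii), unless $B''_{ij}$ holds, we have $\|(\theta-\vartheta_j)^\top x\|_{p_i}\le2\sigma_j$. Since $U(\vartheta_j)-3h_j\le U(\theta)-2h_j$, the disorder of $\vartheta_j$ is then at least $21\sigma_j$.

*2) Bounding each event:* The event $B'_{ij}$ is determined by $\vartheta_j$. On it, Lemma 3 gives

$$
\mathbb E[\Gamma+D_i\mid\vartheta_j]\le8\epsilon+\Lambda_j\|\operatorname{err}_j\|_{p_i}+\operatorname{err}_j(x^\circ)\le8\epsilon+2\Lambda_j\|\operatorname{err}_j\|_{p_i'} .
$$

Also $\mathbb E\|\operatorname{err}_j\|_{p_i'}^2\le5V_j(p_i')$. On $B''_{ij}$ we use $\Gamma+D_i\le4$, together with Markov's bound $\nu(B''_{ij})\le2m_j^2V_j(p_i')\le2\Lambda_j^2V_j(p_i')$. By Cauchy–Schwarz and $2\sqrt5+4\sqrt2<11$,

$$
\mathbb E[(\Gamma+D_i)\mathbf 1_{B_{ij}}]\le8\epsilon+11\Lambda_j\sqrt{\beta_{ij}V_j(p_i')} .
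$$

*3) Mixing the designs:* There are at most $N=3\ell^2$ pairs $(i,j)$. Let $p$ give weight $\beta_{ij}/N$ to $p_i'$ for each pair, and the remaining weight to $x^\circ$. Since $\Gamma\ge0$ and the events cover, the left side of the lemma is at most

$$
\epsilon+\sum_{i,j}\mathbb E[(\Gamma+D_i)\mathbf 1_{B_{ij}}]\le\epsilon+\sum_{i,j}\Big(8\epsilon+61N\epsilon+\frac{\gamma_j\beta_{ij}}{2N}V_j(p_i')\Big).
$$

Here we used the AM–GM inequality and $\Lambda_j^2=\gamma_j\epsilon$. The total is at most $70N^2\epsilon+\frac12\sum_j\gamma_jV_j(p)$. □

### C. The Warm-Start Learner

The learner never estimates the link. For each stage it keeps a finitely supported distribution $q_j$ over proxies.

Initially $q_j$ is uniform on $\hat\mu+\mathcal N_j$. Here $\mathcal N_j$ is a $(\sigma_j/2)$-net of the ball of radius $s_1$ in the first $k_j$ coordinates. Since $\sigma_j\ge2\epsilon/(L\Lambda_j)\ge1/(4L\sqrt T)$, we can take

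$$
\ln|\mathcal N_j|\le k_j\ln(1+4s_1/\sigma_j)\le k_j\ell .
$$

The other coordinates are corrected only along arms that have been pulled. Let $P_j$ be the projection onto them.

In each round the learner chooses a distribution $p$ on $\mathcal A$. It also chooses distributions $Q_j(\cdot\mid x,y)$ on the support of $q_j$, for $x\in\mathcal A$ and $y=\pm1$, subject to $Q_j\ge q_j/(2T)$. For a model $\mathsf M$ whose proxies lie in these supports, define

$$
F(p,Q;\mathsf M)=\mathbb E\Big[g(U(\theta))-g(\theta^\top x)-\sum_j\gamma_j\Big(\ln\frac{Q_j(\vartheta_j\mid x,y)}{q_j(\vartheta_j)}+\mathbf 1\{\vartheta_j\text{ misses at }x\}\Big)\Big],
$$

where $x\sim p$ and $y$ is a random sign with mean $g(\theta^\top x)$.

**Algorithm 1** Warm Start under Latent Monotone Rescaling

**Require:** $\hat\mu,\mathcal E,\mathcal G,T,\epsilon$

1. Initialise $q_1,\dots,q_J$ as above. Repeat steps 2–5 for $t=1,\dots,T$.
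2. Observe $\mathcal A_t$ and prune it to $\mathcal A$.
3. Choose $(p,Q)$ to minimise $\sup_{\mathsf M}F(p,Q;\mathsf M)$.
4. Pull $x_t\sim p$, observe $r_t$, and draw a sign $y_t$ with mean $r_t$.
5. Replace each $q_j$ by the law of $\vartheta+\chi\,(\sigma_j/2)P_jx_t$. Here $\vartheta\sim Q_j(\cdot\mid x_t,y_t)$. Independently, $\chi$ equals $+1$ or $-1$ with probability $1/(4T)$ each, and is $0$ otherwise.

### D. Regret Analysis

**Theorem 5.** *Assume (G1)–(G3), and let $\epsilon>0$ satisfy (2). For every $\hat\mu$ there is a learner with*

$$
Reg(T)\le C\ell^5\,\epsilon T
$$

*for every admissible $\theta_\star$ and all adaptively chosen menus and links $g_t\in\mathcal G$. The constant $C$ is absolute.*

*Proof.* If $\epsilon\ge1$, any learner will do. If $\omega(2s_1)\le2\epsilon$, maximising $\hat\mu^\top x$ loses at most $2\epsilon$ per round. In the remaining case we run Algorithm 1.

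*1) The value of one round:* Use the variables $p(x)$ and $w_j(x,y,\vartheta)=p(x)Q_j(\vartheta\mid x,y)$. They range over a compact polytope. The terms $p\ln(p/w_j)$, set to zero when $p=0$, are convex and continuous there, and hence so is $F$. By the minimax theorem, we need only respond to each finitely supported distribution $\nu$ on models.

Take $p$ from Lemma 4. Let $Q_j$ mix the $\nu$-posterior of $\vartheta_j$ given $(x,y)$, with weight $1-1/(2T)$, and $q_j$, with the remaining weight. If $\nu_j$ is the law of $\vartheta_j$, then

$$
\mathbb E\ln\frac{Q_j}{q_j}\ge-\frac1T+\mathrm{KL}(\nu_j\|q_j)+I(\vartheta_j;y\mid x)\ge-\frac1T+\frac12\,\mathbb E\|f_j-b\|_p^2 ,
$$

by Pinsker's inequality. The bracket multiplying $\gamma_j$ in $F$ therefore has mean at least $V_j(p)/2-1/T$. By Lemma 4, the choice in step 3 satisfies

$$
\sup_{\mathsf M}F\le630\,\ell^4\epsilon+\sum_j\gamma_j/T=O(\ell^4\epsilon). \tag{11}
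$$

*2) Tracking the true parameter:* For each $j$, follow one proxy $\vartheta_{j,t}$. It starts at the point of $\hat\mu+\mathcal N_j$ closest to $\theta_\star$, and stays put unless it misses at $x_t$.

The first $k_j$ coordinates contribute at most $\sigma_j/2$ to the score error. A miss thus implies $|(\theta_\star-\vartheta_{j,t})^\top P_jx_t|>\sigma_j/2$. In that case, move by $\pm(\sigma_j/2)P_jx_t$, using the sign of this inner product.

Each move lowers $\|P_j(\theta_\star-\vartheta_{j,t})\|^2$ by at least $\sigma_j^2/4$. By (4), this quantity starts at no more than $h_j^2/100$. So there are at most $m_j^2$ misses, and always $\|\vartheta_{j,t}-\theta_\star\|\le\sigma_j/2+h_j/10\le h_j/5$.

Step 5 passes at least a fraction $1/(4T)$ of the weight $Q_{j,t}(\vartheta_{j,t}\mid x_t,y_t)$ to $\vartheta_{j,t+1}$ after a miss. Otherwise it passes at least $1-1/(2T)$. Telescoping gives, on every trajectory,

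$$
\sum_t\Big(\ln\frac{Q_{j,t}(\vartheta_{j,t}\mid x_t,y_t)}{q_{j,t}(\vartheta_{j,t})}+\mathbf 1\{\text{miss}\}\Big)\le k_j\ell+1+m_j^2(1+\ln4T)=O(k_j\ell^4).
$$

*3) Summing over rounds:* The tuple $(\theta_\star,g_t,\vartheta_{1,t},\dots,\vartheta_{J,t})$ is a model, and it is determined before $x_t$ is drawn. Apply (11) to it conditionally on the past, and sum over $t$:

$$
Reg(T)\le O(\ell^4\epsilon T)+\sum_j\gamma_j\,O(k_j\ell^4)=O(\ell^5\epsilon T).\qquad\square
$$

For the lower bound, the environment offers only those arms that are currently unlikely to reveal much. Concentration of measure shows that a good arm is often among them anyway.

**Theorem 6.** *Assume (G1)–(G3). For every $k\le d$ with $m^-(k)\ge1$,*

$$
R_{\rm kn}(\mathcal E)\ge\frac T{40}\,\Psi\big(s_k/5,\ m^-(k),\ \sqrt{k/T}\big).
$$

*Proof.* Write $m=m^-(k)$ and $n=k-1$, so that $n\ge200$. Fix $(g,u,h)$ feasible in the definition of $\Psi$, and put $u_0=u-h/(2m)$.

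*1) The environment:* Use the link $\tilde g=(g-g(u_0))/10\in\mathcal G$ and rewards in $\{\pm1\}$. Let $\hat\mu$ have $k$th coordinate $\sqrt2u_0$ and all others zero. For $v,z\in\{\pm1\}^n$, set

$$
\theta_v=\hat\mu+\big(3\sqrt2\,h\,v/\sqrt n,\,0,\dots,0\big),\qquad x_z=\big(z/\sqrt{2n},\,1/\sqrt2,\,0,\dots,0\big).
$$

Each $\theta_v$ is admissible, since $3\sqrt2h\le s_k$. The scores are $u_0+3h\,v^\top z/n$. By (G3), all mean rewards lie in $[-1/10,1/10]$.

Draw $v$ uniformly. Call $z$ *revealing* if $|v^\top z|>n/(6m)$. A non-revealing arm has its score in $[u-h/m,u]$, so its squared mean is at most $k/(100T)$.

Let $Z_t$ consist of those $z$ whose posterior probability of being revealing, given the past, is at most $1/(4T)$. Offer the menu $\{x_z:z\in Z_t\}$. For any $v$, Hoeffding's inequality shows that a uniform $z$ is revealing with probability at most $2e^{-n/(72m^2)}=1/(8T)$. By Markov's inequality, $Z_t$ always contains at least half of the cube.

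*2) Little information is gained:* Given the past, the menu and the pulled arm are independent of $v$. A sign with mean $\alpha$ has divergence at most $\alpha^2$ from a fair sign. By the chain rule, the mutual information between $v$ and the whole history is at most

$$
\frac T{100}\Big(\frac kT+\frac1{4T}\Big)\le\frac n{99}.
$$

*3) A good arm is offered:* Let $\varphi(v)$ be the Hamming distance from $v$ to $Z_t$. The transportation inequality, applied to the uniform law on $Z_t$, gives $\mathbb E_{P_0}\varphi\le\sqrt{n\ln2/2}$. Applying it again to the posterior and using Jensen's inequality,

$$
\mathbb E\,\varphi(v)\le\sqrt{n\ln2/2}+n/\sqrt{198}\le n/8 .
$$

So with probability at least $1/2$ some offered arm has $v^\top z\ge n/2$, and hence score at least $u+h$. With probability at least $3/4$ the pulled arm is not revealing, and has score at most $u$. Each round therefore costs at least $[g(u+h)-g(u)]/40$ in expectation. Take the supremum over $(g,u,h)$. □

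The two theorems give a direct comparison, with no condition on the dimension.

**Corollary 7.** *Assume (G1)–(G3). Let $\mathcal E'$ be obtained from $\mathcal E$ by multiplying every semi-axis by 400 and repeating it $N=2^{48}\ell^4$ times. Then, for an absolute constant $C'$,*

$$
R_{\rm kn}(\mathcal E)\le R_{\rm lat}(\mathcal E)\le C'\ell^5R_{\rm kn}(\mathcal E').
$$

*Proof.* The subfamily $\mathcal G/400$ satisfies (G1)–(G3) for $\mathcal E'$, and its hidden gain is at least $\Psi/400$. The $(Nk)$th semi-axis of $\mathcal E'$ is $400s_k$, and $m^-(Nk)\ge m^+(k)$. Apply Theorem 6 at index $Nk$ for each $k\le d$, and compare with Theorem 5. □

**Remark 1.** *The learner need not be told the family. For fixed $\mathcal E,L,T$ and $\epsilon$, the union of all families satisfying (G1)–(G3) and (2) satisfies these conditions too. The learner built for this union meets the bound of Theorem 5 for all of them at once.*

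## IV. Examples

Finding the regret for a family now reduces to a calculation in one variable.

### A. Isotropic Drift

Take $L=1$, $s_1=\dots=s_d=S\le1$ and $d\ge1+72\ln(16T)$. Both maxima in (1) are attained at $k=d$. For the families below, the slack in (1) costs only logarithmic factors. The last column is the order of both $R_{\rm kn}$ and $R_{\rm lat}$. All links are non-decreasing, and the middle column holds for $m\ge1$ and $H\le80$.

| Links | Order of $\Psi(H,m,\eta)$ | Regret, up to logarithms |
|---|---|---|
| affine, or all concave | $\min\{H,m\eta\}$ | $\min\{ST,d\sqrt T\}$ |
| slopes within a factor $\rho$ | $\min\{H,\rho m\eta\}$ | $\min\{ST,\rho d\sqrt T\}$ |
| uniformly within $w$ of affine | $\min\{H,m(\eta+w)\}$ | $\min\{ST,d\sqrt T+w\sqrt d\,T\}$ |
| power law of fixed degree $q\ge1$ | $\min\{H,m\eta\}+\min\{H^q,m^q\eta\}$ | $\min\{ST,d\sqrt T\}+\min\{S^qT,d^{(q+1)/2}\sqrt T\}$ |
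| all links | $H$ | $ST$ |

In the first three rows, the upper bounds follow by comparing the rise on $[u,u+h]$ with the rise on $[u-h/m,u]$. They are attained, up to constants, by the identity, by a link with one kink, and by the identity with a flat piece of length $2w$ inserted. The last row is attained by $\max\{u,0\}$. The third row shows the $\sqrt d$ amplification familiar from misspecified linear bandits [22].

The power-law family is generated under (G2) by a link with derivative $\min\{1,|u|\}^{q-1}$. Its two lower bounds come from $u=2+H$ and $u=0$. For the upper bound, let $r$ be the largest absolute value in $[u-h/m,u]$, so that $r\ge h/(2m)$. On a quarter of that interval the absolute value is at least $r/2$, while on $[u,u+h]$ it is at most $r+h$. The case $r\ge h$ gives the first term, and $r<h$ gives the second.

Non-linearity can thus make a rough warm start valuable. With affine links, pre-training improves the rate only once $S$ falls below $d/\sqrt T$. With cubic links and $T\ge d^4$, the much weaker accuracy $S=(d/\sqrt T)^{1/3}$ already lowers the regret from $d^2\sqrt T$ (at $S=1$) to $d\sqrt T$.

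### B. Wide Feature Embeddings

Suppose $s_k=k^{-\alpha}$ and $d\ge\sqrt T$, as might describe uncertainty about the last layer of a wide network. Take the second family above, with $\alpha>0$ and $\rho\ge1$ fixed and $T$ large. Up to logarithms, both sides of (1) equal $\max_k\min\{k^{-\alpha}T,\rho k\sqrt T\}$. The minimax regret is then

$$
\tilde\Theta\big(\rho^{\alpha/(1+\alpha)}\,T^{(2+\alpha)/(2+2\alpha)}\big),
$$

however large $d$ is and however the link changes between rounds.

## V. Conclusions

For ellipsoidal pre-training uncertainty and monotone links satisfying (G1)–(G3), one quantity governs the regret of a warm-started bandit, within the slack of (1). It is the largest gain that can hide just above a nearly flat stretch of the link. The same quantity applies whether the link is fixed and known or hidden and chosen afresh each round.

Three questions remain. Algorithm 1 handles exponentially many proxies, and we do not determine which families admit efficient learners. The lower bound uses large, history-dependent menus, so fixed or small menus may allow lower regret. Finally, for links whose hidden gain is very sensitive to its arguments, the slack in (1) can matter, and sharper bounds would be of interest.
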